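# Mesh Dependence of the Full-Step Gauss–Newton Method for an Optimal Transport Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gauss–Newton iteration used by Benzi, Haber and Taralli for a periodic optimal transport problem, with full steps and exact linear solves. We show that it coincides with Newton's method after one step, but that its domain of convergence depends on the mesh. In one dimension, with a uniform initial density and an initial guess at rest, an open dense set of smooth targets produces a negative density after a fixed number of steps on all sufficiently fine grids. Hence, in any dimension, the ball of data around the uniform pair on which the iteration converges from rest through positive densities shrinks to a point under refinement, in every $C^k$ norm. The cause is a chain of tangencies between characteristics, which costs half a derivative per step. Asymptotic mesh independence does hold for positive initial guesses with sufficiently small residual in classes of very smooth functions, including all Gevrey classes.

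**Key words.** optimal transport, Gauss–Newton method, mesh independence, hyperbolic PDEs, loss of derivatives, policy iteration

**AMS subject classifications.** Primary 49M15, 65J15. Secondary 49Q22, 65M06.

## 1. Introduction

This paper concerns the outer iteration of the method of Benzi, Haber and Taralli [3] for a penalized version of the Benamou–Brenier problem [2]. The method discards the mixed second derivatives of the Lagrangian and solves the resulting Gauss–Newton systems with a preconditioned Krylov solver. Related linear systems are studied in [7, 11]. For the outer iteration, [3] reports 7, 6 and 5 steps on three successively finer grids and describes the rate as independent of problem size. We ask whether this persists as the mesh size tends to zero.

The usual explanation of such behavior is the mesh independence principle [1, 6], which rests on the convergence of Newton's method in function space. That convergence is known for viscous mean field games and Hamilton–Jacobi equations [5, 9], and for a damped method applied to the Monge–Ampère equation [13]. These results rely on parabolic or elliptic smoothing. With a hyperbolic constraint, each step can lose a derivative. Tang, Tran and Zhang [17] point out this obstacle for policy iteration and avoid it by adding numerical viscosity. We know of no earlier result that decides whether the loss accumulates for smooth data in the transport problem.

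Our main result is that it does (Theorem 5.7). In one dimension, with a uniform initial density and an initial guess at rest, the iteration reaches a negative density for an open dense set of smooth targets. This includes targets arbitrarily close to the initial density, for which the problem has a smooth positive solution. The same happens on all sufficiently fine grids. At that point the velocity block of the Gauss–Newton matrix loses the positive definiteness on which the preconditioner of [3] is built.

We complement this with a convergence theorem in any dimension (Theorem 4.1). It assumes a positive initial guess, a small residual, and a growth condition on Sobolev norms that is much weaker than Gevrey regularity. All convergence and breakdown results concern full steps and exact solves, whereas [3] uses a line search and inexact solves.

Section 2 states the problem. Section 3 identifies the iteration with Newton's method and relates its discrete and continuous versions. Convergence is treated in section 4, breakdown in section 5, and mesh independence in section 6. Section 7 lists what remains open.

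## 2. Formulation of the problem

### 2.1. The continuous problem

Let $\alpha>0$, and let $a,b$ be smooth positive functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The problem of [3], with final time 1, is

$$\min_{u,m}\ \frac12\|u(1)-b\|_{L^2}^2+\frac\alpha2\int_0^1\!\!\int u|m|^2\,dx\,dt\quad\text{s.t.}\quad u_t+\nabla\cdot(um)=0,\quad u(0)=a. \tag{2.1}$$

Write the multiplier as $\alpha\phi$. For $u>0$ the optimality conditions say that $m=\nabla\phi$ and that $X=(u,\phi)$, with $u(0)=a$, solves

$$F(X):=\Big(\phi_t+\tfrac12|\nabla\phi|^2,\ \ u_t+\nabla\cdot(u\nabla\phi),\ \ u(1)+\alpha\phi(1)-b\Big)=0. \tag{2.2}$$

The *resting guess* is $u(t)=a$, $m=0$, $\phi=0$. Its residual is $(0,0,a-b)$.

### 2.2. Discretization

Take a uniform grid of width $h$ and $n_t$ time steps of length $h_t$, with $h_t/h$ fixed. Let $M$ average over the $2d$ nearest neighbors, and let $\nabla_h$ be the central difference gradient. Up to constant scalings, the implicit Lax–Friedrichs scheme of [3] has the Lagrangian

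$$\mathcal L=\frac12|u^{n_t}-b|^2+\alpha\sum_{k=1}^{n_t}\Big[\frac{h_t}2\langle u^k,|m^k|^2\rangle+\big\langle\phi^k,\ u^k-Mu^{k-1}+h_t\nabla_h\cdot(u^km^k)\big\rangle\Big],$$

where $u^0=a$. We denote by $A(m)=\alpha^{-1}\mathcal L_{\phi u}$ the block bidiagonal matrix of the forward problem.

## 3. The Gauss–Newton iteration

### 3.1. The discarded block

Each step solves

$$\begin{pmatrix}\mathcal L_{uu}&0&\mathcal L_{u\phi}\\0&\mathcal L_{mm}&\mathcal L_{m\phi}\\ \mathcal L_{\phi u}&\mathcal L_{\phi m}&0\end{pmatrix}\begin{pmatrix}\delta u\\ \delta m\\ \delta\phi\end{pmatrix}=-\begin{pmatrix}\mathcal L_u\\ \mathcal L_m\\ \mathcal L_\phi\end{pmatrix}. \tag{3.1}$$

Here $\mathcal L_{uu}$ is positive semidefinite and $\mathcal L_{mm}=\alpha h_t\operatorname{diag}(u)$. Suppose that $u>0$ and $A(m)$ is nonsingular. Eliminating $\delta u$ and $\delta\phi$ leaves a reduced Hessian bounded below by $\mathcal L_{mm}$, so (3.1) is uniquely solvable.

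**Proposition 3.1.** *Suppose that $u>0$ and $A(m)$ is nonsingular at each iterate. After one full step we have $m=\nabla_h\phi$. This relation persists, and whenever it holds (3.1) is the exact Newton system. On a fixed grid, the iteration converges locally quadratically to every KKT point with $u>0$ and $A(m)$ nonsingular.*

*Proof.* Put $e=m-\nabla_h\phi$. Summation by parts gives $\mathcal L_m=\alpha h_t\,ue$. Hence the discarded block $\mathcal L_{mu}$ is multiplication by $\alpha h_te$. The second row of (3.1) reads $\delta m-\nabla_h\delta\phi=-e$, so a full step makes $e=0$. At a KKT point $e=0$, so the matrix in (3.1) is the full Hessian there. It is nonsingular, and the discarded block is bounded by a multiple of the distance to that point. The usual local estimate for Newton's method therefore applies. ∎

From now on we start with $m=\nabla_h\phi$. The iteration is then Newton's method for the system $F_h(u,\phi)=0$ with components

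$$\begin{gathered}\frac{M\phi^{k+1}-\phi^k}{h_t}+\frac12|\nabla_h\phi^k|^2\quad(k<n_t),\qquad \frac{u^k-Mu^{k-1}}{h_t}+\nabla_h\cdot(u^k\nabla_h\phi^k),\\ u^{n_t}+\alpha\phi^{n_t}-b-\frac{\alpha h_t}2|\nabla_h\phi^{n_t}|^2.\end{gathered} \tag{3.2}$$

### 3.2. The iteration in function space

Newton's method for (2.2) is $X_{n+1}=X_n+Y_n$, where $F'(X_n)Y_n=-F(X_n)$. With $Y=(\rho,\psi)$ and $m=\nabla\phi$, the equation $F'(X)Y=f$ reads

$$\psi_t+m\cdot\nabla\psi=f_1,\quad \rho_t+\nabla\cdot(\rho m+u\nabla\psi)=f_2,\quad \rho(1)+\alpha\psi(1)=f_3,\quad \rho(0)=0. \tag{3.3}$$

Since $F$ is quadratic,

$$F(X_{n+1})=\big(\tfrac12|\nabla\psi_n|^2,\ \nabla\cdot(\rho_n\nabla\psi_n),\ 0\big). \tag{3.4}$$

Let $\Lambda=(1-\Delta)^{1/2}$ and $\|f\|_k=\|\Lambda^kf\|_{L^2}$, maximized over $t$ if $f$ depends on time. Set

$$|X|_k=\|u\|_k+\|\phi\|_{k+2},\qquad [f]_k=\|f_1\|_{k+2}+\|f_2\|_k+\|f_3\|_k,$$

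and put $r=\lfloor d/2\rfloor+1$, $p=r+1$, $q=r+2$. Below, $C$ is independent of $k$, and $\Gamma_k$ stands for any quantity bounded by $\exp(C(k+1)^2)$.

The next lemma is a tame estimate in the sense of [10], with control of its constants. The proof uses the Riccati decoupling of linear-quadratic control.

**Lemma 3.2.** *Let $X$ be smooth, with $u\ge1/K$ and $|X|_q\le K$. For smooth $f$, problem (3.3) has a unique smooth solution, which depends continuously on $(X,f)$ in $C^\infty$. With constants depending only on $d,\alpha,K$,*

$$|Y|_k\le\Gamma_k\big([f]_k+|X|_{k+1}[f]_p\big),\qquad k\ge p. \tag{3.5}$$

*Proof.* Write $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$. The difference $|\langle\xi+\eta\rangle^k-\langle\eta\rangle^k|$ is at most $3k|\xi|\langle\eta\rangle^{k-1}$ if $k|\xi|\le\langle\eta\rangle$, and at most $(k+1)^k|\xi|^k$ otherwise. Young's inequality and $\|\hat f\|_{\ell^1}\le C\|f\|_r$ give

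$$\|[\Lambda^k,f]g\|_0\le Ck\|f\|_p\|g\|_{k-1}+\Gamma_k\|f\|_k\|g\|_r. \tag{3.6}$$

Similarly, $\|fg\|_k\le\Gamma_k(\|f\|_k\|g\|_r+\|f\|_r\|g\|_k)$.

Consider $y_t+m\cdot\nabla y+(\nabla m)*y=g$, where $*$ is a fixed bilinear map, with data $y_0$ at either end of $[0,1]$. The energy estimate and (3.6) give, for $k\ge p$ and at each time,

$$\Big|\frac d{dt}\|y\|_k\Big|\le Ck\|y\|_k+\Gamma_k\|m\|_{k+1}\|y\|_p+\|g\|_k.$$

Apply Gronwall's lemma, first with $k=p$. We obtain

$$\|y\|_k\le\Gamma_k\big(\|y_0\|_k+\|g\|_k+\|m\|_{k+1}(\|y_0\|_p+\|g\|_p)\big). \tag{3.7}$$

If the term $(\nabla m)*y$ is absent, $\|m\|_k$ can replace $\|m\|_{k+1}$.

Define a symmetric matrix field $\Sigma$ by

$$\Sigma_t+m\cdot\nabla\Sigma+(\nabla\cdot m)\Sigma-(\nabla m)\Sigma-\Sigma(\nabla m)^\top=uI,\qquad\Sigma(0)=0.$$

By (3.7), $\|\Sigma\|_{k+1}\le\Gamma_k|X|_{k+1}$. Integration along characteristics gives $\Sigma(1)\ge C^{-1}I$.

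For any vector field $j$,

$$\partial_t(\nabla\cdot j)+\nabla\cdot(m\,\nabla\cdot j)=\nabla\cdot\big(j_t+m\cdot\nabla j+(\nabla\cdot m)j-(\nabla m)j\big).$$

For $j=\Sigma\nabla\psi$, the first equation of (3.3) turns the last bracket into $u\nabla\psi+\Sigma\nabla f_1$. Put $z=\rho+\nabla\cdot(\Sigma\nabla\psi)$ and $\psi_1=\psi(1)$. Then (3.3) is equivalent to its first equation together with

$$z_t+\nabla\cdot(zm)=f_2+\nabla\cdot(\Sigma\nabla f_1),\quad z(0)=0,\qquad \alpha\psi_1-\nabla\cdot(\Sigma(1)\nabla\psi_1)=f_3-z(1).$$

These equations determine $z$, $\psi_1$, $\psi$ and $\rho$ in turn. This proves existence, uniqueness and continuity.

Let $N_k=[f]_k+|X|_{k+1}[f]_p$. The product estimate and (3.7) give $\|z\|_k\le\Gamma_kN_k$. Testing the elliptic equation with $\Lambda^{2k+2}\psi_1$ and using (3.6) gives

$$\|\psi_1\|_{k+2}\le C\|f_3-z(1)\|_k+Ck\|\psi_1\|_{k+1}+\Gamma_k\|\Sigma\|_{k+1}\|\psi_1\|_p.$$

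Now $Ck\|\psi_1\|_{k+1}\le\frac12\|\psi_1\|_{k+2}+\Gamma_k\|\psi_1\|_0$, and $\|\psi_1\|_0\le C\|f_3-z(1)\|_0$. For $k=p$ the last term of the display is absorbed in the same way. Hence $\|\psi_1\|_{k+2}\le\Gamma_kN_k$, first for $k=p$ and then for all $k$. Finally, (3.7) with index $k+2$ bounds $\psi$, and the product estimate bounds $\rho$. ∎

Combining (3.4) and (3.5), we find that whenever $X_{n+1}$ satisfies the hypotheses of the lemma,

$$|Y_{n+1}|_k\le\Gamma_k|Y_n|_q\big(|Y_n|_{k+1}+|X_{n+1}|_{k+1}|Y_n|_q\big),\qquad k\ge p. \tag{3.8}$$

Thus a step loses at most one derivative.

### 3.3. Passage to the grid

Let $X_n^h$ denote the discrete iterates started from the restriction of $X_0$ to the grid. We use Strang's method of asymptotic expansions [16].

**Proposition 3.3.** *Let $X_0$ be smooth with $u_0(0)=a$, and suppose that $u_n>0$ for $n<N$. For small $h$ the iterates $X_0^h,\dots,X_N^h$ exist. For $n\le N$ they satisfy $X_n^h=X_n+O(h)$ and $F_h(X_n^h)=F(X_n)+O(h)$, uniformly on the grid.*

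*Proof.* Call a family of grid functions *expandable* if there are smooth functions $X^{(j)}$ such that, for every $J$, it equals $\sum_{j<J}h^jX^{(j)}+O(h^J)$ in the maximum norm. For densities we include the time level $0$ in this requirement. By Taylor's theorem, products and the difference quotients in (3.2) preserve expandability.

Assume that $X_n^h$ is expandable with leading term $X_n$, where $n<N$. Then $u_n^h$ is bounded below, and $m=\nabla_h\phi_n^h$ has bounded difference quotients. Summation by parts gives $|\langle f,\nabla_h\cdot(mf)\rangle|\le C|f|^2$. So the diagonal blocks of $A(m)$ have inverses of norm at most $1+Ch$. Since $\|M\|\le1$, it follows that $\|A(m)^{-1}\|=O(h^{-1})$. The elimination described after (3.1) now bounds the inverse of that matrix, and therefore $F_h'(X_n^h)^{-1}$, by a fixed power of $1/h$.

Insert a series $\sum h^jY^{(j)}$ into the discrete Newton equation and compare powers of $h$. Each $Y^{(j)}$ must solve (3.3) at $X_n$, with smooth data determined by earlier terms. Lemma 3.2 provides these solutions, and $Y^{(0)}=Y_n$. Truncations of the series leave residuals of arbitrarily high order in $h$. By the bound on the inverse, $X_{n+1}^h$ is expandable with leading term $X_{n+1}$. Induction completes the proof. ∎

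## 4. Convergence for very smooth data

Loss of derivatives is usually overcome by inserting smoothing operators into Newton's method [10, 14]. The iteration of [3] has none. However, the first $n$ steps consume only about $n$ derivatives, while they raise the error to the power $2^n$. This leads to a summability condition of the form familiar from Brjuno's work on small divisors [4].

**Theorem 4.1.** *Let $(\nu_k)$ be a nondecreasing log-convex sequence with $\nu_0\ge1$ and*

$$\sum_k2^{-k}\log\nu_k<\infty. \tag{4.1}$$

*Let $\underline u>0$ and $0<\vartheta<1$. There is $\varepsilon>0$ with the following property. Suppose that $X_0$ is smooth and*

$$u_0(0)=a,\quad u_0\ge\underline u,\quad |X_0|_k+[F(X_0)]_k\le\nu_k\ \text{ for all }k,\quad [F(X_0)]_0\le\varepsilon.$$

*Then $u_n\ge\underline u/2$ for all $n$, and $X_n$ converges to a smooth solution $X_*$ of (2.2). For every $k$,*

$$|X_n-X_*|_k+[F(X_n)]_k\le C_k\vartheta^{2^n}.$$

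*Proof.* Use Lemma 3.2 with $K=\max(\nu_q+1,2/\underline u)$. Put $\eta=\exp(-2\sqrt{\log(1/\varepsilon)})$. Interpolation gives

$$[F(X_0)]_k\le3\varepsilon^{1/(k+1)}\nu_{k+1}\le3\eta e^{k+1}\nu_{k+1}.$$

Hence $|Y_0|_k\le\eta\Gamma_k\nu_{k+1}$. For a large constant $B$, define

$$\mu_{n,k}=\nu_{n+k+1}\exp\big(B(n+1)(n+k)^2\big).$$

By log-convexity, for $j\le n$ and $l\ge q$,

$$\mu_{n,q}\,\mu_{j,l}\le\mu_{j,q}\,\mu_{n,l},\qquad\mu_{n,q}\,\nu_l\le\nu_q\,\mu_{n,l}. \tag{4.2}$$

Set $P_0=\eta$, $\epsilon_n=P_n\mu_{n,q}$ and $P_{n+1}=P_n\epsilon_n$. By (4.1), the sum $S=\sum_j2^{-j}\log\mu_{j,q}$ is finite. Since

$$2^{-n}\log P_n=\log\eta+\sum_{j<n}2^{-j-1}\log\mu_{j,q},$$

we have $P_n\le\epsilon_n\le(\eta e^S)^{2^n}$. Once $B$ is fixed, choose $\varepsilon$ so small that $\eta e^S<\vartheta$ and $\sum\epsilon_n\le1$. We also require $\sum\epsilon_n$ to be small enough that a change of this size in $H^q$ keeps the density above $\underline u/2$.

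We claim that $|Y_n|_k\le P_n\mu_{n,k}$ for all $k\ge q$. This holds for $n=0$ if $B$ is large. If it holds up to $n$, then $X_{n+1}$ satisfies the hypotheses of Lemma 3.2. By (3.8) and (4.2),

$$\begin{aligned}|Y_{n+1}|_k&\le\Gamma_k\epsilon_nP_n\Big(\mu_{n,k+1}+\mu_{n,q}\Big(\nu_{k+1}+\sum_{j\le n}P_j\mu_{j,k+1}\Big)\Big)\\&\le\Gamma_k(2+\nu_q)P_{n+1}\mu_{n,k+1}.\end{aligned}$$

Since $\mu_{n+1,k}/\mu_{n,k+1}=\exp(B(n+k+1)^2)$, the claim follows for $B$ large, independently of $n$, $k$ and $\varepsilon$.

For fixed $k$, (4.1) gives $\log\mu_{n,k}=o(2^n)$. Hence $|Y_n|_k\le C_k\vartheta^{2^n}$. Summation and (3.4) give the stated bounds. The limit solves (2.2), and the equations then show that it is also smooth in time. ∎

Condition (4.1) holds for every Gevrey sequence $\nu_k=C^{k+1}(k!)^\sigma$. It even holds for $\nu_k=\exp(C\sigma^k)$ with $1<\sigma<2$.

Finite smoothness still guarantees finitely many steps. Let $k>q$, $a\ge\underline u$, $\|a\|_k\le K$ and $\|b-a\|_k\le\varepsilon$, with $\varepsilon$ small depending on $k$, $K$ and $\underline u$. For the resting guess, (3.5) and induction on (3.8) give

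$$|Y_n|_{k-1-n}\le C_k\varepsilon^{2^n},\qquad 0\le n<k-q. \tag{4.3}$$

In particular $u_n>0$ for $n\le k-q$.

## 5. Breakdown for generic smooth data

Throughout this section $d=1$, $a\equiv1$, and the iteration starts from the resting guess.

### 5.1. Reduction to a scalar iteration

Let $G$ be the periodic solution of $G''-\alpha G=b-1$, and put $g=G'$. The map $b\mapsto G$ is a homeomorphism of $C^\infty(\mathbb T)$. Starting from $\varphi_0=0$, define

$$D_n\varphi_{n+1}=\tfrac12v_n^2,\quad\varphi_{n+1}(0,\cdot)=G,\qquad\text{where }v_n=\partial_x\varphi_n,\quad D_n=\partial_s+v_n\partial_x. \tag{5.1}$$

These are linear transport equations, so all $\varphi_n$ exist and are smooth for $s\ge0$. Note that $v_0=0$ and $v_1=g$.

**Lemma 5.1.** *The functions*

$$\phi_n(t,x)=-\varphi_n(1-t,x),\qquad u_n(t,x)=1+t\,\partial_x^2\varphi_n(1-t,x) \tag{5.2}$$

*satisfy the Newton equations for all $n$. They are therefore the Newton iterates, up to and including the first nonpositive density.*

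*Proof.* With $m_n=\partial_x\phi_n$, the Newton equations are

$$\partial_t\phi_{n+1}+m_nm_{n+1}-\tfrac12m_n^2=0,\qquad\partial_tu_{n+1}+\partial_x\big(u_{n+1}m_n+u_n(m_{n+1}-m_n)\big)=0,$$

together with the terminal condition. The first equation is (5.1). Substituting $u_n=1-t\,\partial_xm_n$ turns the left side of the second into $-t\,\partial_x^2$ applied to the left side of the first. The terminal condition is the definition of $G$. Uniqueness follows from Lemma 3.2. ∎

If $\|b-1\|_\infty<1/2$, then $|G''|<1$ by the maximum principle. The method of characteristics then gives a smooth solution of (2.2), whose density along the characteristic from $x$ is $(1+G''(x))/(1+sG''(x))>0$. For such targets, any breakdown is caused by the iteration alone.

### 5.2. A chain of tangencies

Assume that $g$ has a nondegenerate positive maximum. After a translation,

$$g(0)=c>0,\qquad g'(0)=0,\qquad g''(0)\ne0. \tag{5.3}$$

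Since $g$ has mean zero and Morse functions are dense, this assumption holds for a dense set of $G$. Put $w_n=v_{n+1}-v_n$, $y=x-cs$ and $\varrho=|s|+|y|$.

**Lemma 5.2.** *For $n\ge1$ we have $v_n=c+O(\varrho^2)$ and $w_n=s^{2^n-1}\beta_n$, where $\beta_n$ is smooth and*

$$\beta_n=\kappa_n(y+\theta_ns)+O(\varrho^2),\qquad\kappa_n\ne0,\qquad\theta_n=c\prod_{j=1}^n(1-2^{-j}).$$

*Proof.* From (5.1), $D_n(\varphi_{n+1}-\varphi_n)=-\frac12w_{n-1}^2$, with zero initial value. Let $\Phi_n(\tau;s,x)$ be the position at time $\tau$ of the trajectory of $v_n$ through $(s,x)$. Integrating along this trajectory and differentiating in $x$, we get

$$w_n(s,x)=-\int_0^s(w_{n-1}\partial_xw_{n-1})(\tau,\Phi_n)\,\partial_x\Phi_n\,d\tau.$$

If $v_n=c+O(\varrho^2)$, then $y$ changes by $O(\varrho^3)$ along the trajectory, and $\partial_x\Phi_n=1+O(\varrho^2)$.

For $n=1$ we have $w_0\partial_xw_0=cg''(0)(y+cs)+O(\varrho^2)$. This gives $\kappa_1=-cg''(0)$ and $\theta_1=c/2$.

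If the claim holds for $n$, then $v_{n+1}=v_n+w_n=c+O(\varrho^2)$, and

$$w_n\partial_xw_n=s^{2^{n+1}-2}\big(\kappa_n^2(y+\theta_ns)+O(\varrho^2)\big).$$

Substituting $\tau=\sigma s$ in the integral proves the claim for $n+1$, with $\kappa_{n+1}=-\kappa_n^2/(2^{n+1}-1)$ and $\theta_{n+1}=(1-2^{-n-1})\theta_n$. ∎

The numbers $\sigma_n=c/\theta_n$ satisfy $2=\sigma_1<\sigma_2<\dots<4$. Set $\sigma_0=0$. Fix $N\ge3$ and a small $\delta>0$, depending on $N$ and $G$, and put

$$\xi=-c\delta,\qquad\bar s=4\delta<1,\qquad\Omega=\{0\le s\le\bar s,\ -2c\delta-cs\le x\le2cs\}.$$

For small $\delta$, the set $\Omega$ is forward invariant under $v_0,\dots,v_N$, and $v_1,\dots,v_N$ are positive on it. For $1\le j<k\le N$, Lemma 5.2 gives on $\Omega$

$$v_k-v_j=s^{2^j-1}\beta_{jk},\qquad\beta_{jk}=\kappa_j(y+\theta_js)+O(\varrho^2),\qquad D_l\beta_{jk}=\kappa_j\theta_j+O(\delta)\ne0, \tag{5.4}$$

where $1\le l\le N$.

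A *path* is a curve on $[0,\bar s]$ that starts at $\xi$ and follows some of the fields $v_0,\dots,v_{N-1}$ in increasing order, each for a positive time. The list of fields is part of the path. We call a path *tangent* if the two fields agree at each switching point.

A tangent path that begins with $v_0$ cannot switch, so it stays at $\xi$. On every other tangent path $y=-c\delta+O(\delta^3)$. Along it $\beta_{jk}$ is strictly monotone and vanishes once, at time $\sigma_j\delta+O(\delta^2)$. Hence each nonempty set $\mathcal J\subset\{1,\dots,N-1\}$ of fields determines exactly one tangent path.

Let $\gamma^*$ be the tangent path that uses all of $v_1,\dots,v_{N-1}$. Denote its switching times by $s_1<\dots<s_{N-2}$, and let $\bar x=\gamma^*(\bar s)$.

**Lemma 5.3.** *For small $\delta$, no other tangent path ends at $\bar x$.*

*Proof.* Since $\bar x=3c\delta+O(\delta^3)\ne\xi$, we may exclude the path following $v_0$. On the other tangent paths,

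$$w_j=\delta^{2^j}\big(W_j(s/\delta)+O(\delta)\big),\qquad W_j(\sigma)=\kappa_j\sigma^{2^j-1}(\theta_j\sigma-c).$$

The only positive zero of $W_j$ is $\sigma_j$.

Let $\gamma$ correspond to a proper subset $\mathcal J$, and let $j$ be the smallest missing index. The difference $e=\gamma^*-\gamma$ satisfies $e'=O(|e|)+V$. Here $V$ is the difference of the two fields in use, evaluated on either path. Thus $e(\bar s)=\int_0^{\bar s}(1+O(\delta))V\,ds$.

Suppose first that $\mathcal J=\{1,\dots,j-1\}$. The paths agree until $s_{j-1}$, and afterwards $V=w_{j-1}+O(\delta^{2^j})$. Therefore

$$e(\bar s)=\delta^{2^{j-1}+1}\Big(\int_{\sigma_{j-1}}^4W_{j-1}\,d\sigma+O(\delta)\Big)\ne0.$$

Otherwise $\gamma$ skips $v_j$ and enters some $v_k$, $k>j$, at a time $s'$. If $j=1$, put $s'=s_0=0$. If $j\ge2$, the paths agree before the interval $I$ between $s'$ and $s_{j-1}$, which has length $O(\delta^2)$. One of them follows $v_{j-1}$ throughout $I$ and passes through both switching points. At one of these points $w_{j-1}=0$, and at the other $w_{j-1}=v_j-v_k=O(\delta^{2^j})$. Monotonicity of $\beta_{j-1}$ then gives $V=O(\delta^{2^j})$ on $I$.

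From the end of $I$ until $s_j$ we have $V=-w_j+O(\delta^{2^{j+1}})$. After $s_j$ we have $V=O(\delta^{2^{j+1}})$. Therefore

$$e(\bar s)=-\delta^{2^j+1}\Big(\int_{\sigma_{j-1}}^{\sigma_j}W_j\,d\sigma+O(\delta)\Big)\ne0.\qquad∎$$

### 5.3. Amplification of a wave packet

Fix $\delta$. Let $\chi$ be a smooth cutoff supported close to $\xi$, with $\chi(\xi)=1$, and let $\lambda\to\infty$. Linearizing (5.1) gives, on $0\le s\le\bar s$,

$$z_1=\chi(x)e^{i\lambda x},\qquad D_nz_{n+1}=-w_n\partial_xz_n,\qquad z_{n+1}(0,\cdot)=z_1. \tag{5.5}$$

We write $\partial=\lambda^{-1}\partial_x$.

We use the stationary phase formula [12, Theorem 7.7.5]. Suppose that a smooth real phase $\Theta$ has exactly one critical point $\tau^*$ on the support of $P\in C_c^\infty(\mathbb R^n)$, and that this point is nondegenerate. Then

$$\Big|\int Pe^{i\lambda\Theta}d\tau\Big|=(2\pi/\lambda)^{n/2}|\det\Theta''(\tau^*)|^{-1/2}|P(\tau^*)|+O(\lambda^{-n/2-1}).$$

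**Lemma 5.4.** *If the support of $\chi$ is small enough, there is $c_*>0$ such that*

$$|\partial^2z_N(\bar s,\bar x)|=(c_*+o(1))\lambda^{N/2-1}.$$

*Proof.* Iterating Duhamel's formula in (5.5) gives

$$z_N(\bar s,x)=\sum_{j=0}^{N-1}\int_{T_j}P_j(\tau,x,\lambda)e^{i\lambda\Theta_j(\tau,x)}d\tau,\qquad T_j=\{0\le\tau_j\le\dots\le\tau_{N-2}\le\bar s\},$$

where $T_{N-1}$ is a point. To describe the terms, let $\gamma$ be the curve that ends at $(\bar s,x)$, begins with the field $v_j$, and switches from $v_l$ to $v_{l+1}$ at time $\tau_l$. Then $\Theta_j=\gamma(0)$.

The amplitude $P_j$ is a polynomial in $\lambda$ of degree at most $N-1-j$. Its coefficients are smooth and vanish unless $\Theta_j\in\operatorname{supp}\chi$. The coefficient of $\lambda^{N-1-j}$ is

$$\chi(\Theta_j)\prod_{l=j}^{N-2}\big(-iJ_l\,w_{l+1}(\tau_l,\gamma(\tau_l))\big), \tag{5.6}$$

where $J_l>0$ is the derivative of $\gamma(0)$ with respect to the position at time $\tau_l$. Applying $\partial^2$ multiplies (5.6) by $-(\partial_x\Theta_j)^2\ne0$ and otherwise affects only lower powers of $\lambda$. Now set $x=\bar x$. Differentiating the flows gives

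$$\partial_{\tau_l}\Theta_j=J_l\,w_l(\tau_l,\gamma(\tau_l)). \tag{5.7}$$

*Points that do not contribute.* A point $\tau\in T_j$ with $\Theta_j=\xi$ defines a path ending at $\bar x$, once fields of zero duration are omitted. If this path is not $\gamma^*$, it is not tangent, by Lemma 5.3. It therefore switches from some $v_l$ to some $v_k$ at an interior time where $v_k\ne v_l$. The vector $\partial_{\tau_l}+\dots+\partial_{\tau_{k-1}}$ is parallel to every facet of $T_j$ through $\tau$. By (5.7), the derivative of $\Theta_j$ along it is $J_l(v_k-v_l)\ne0$. Repeated integration by parts along this vector produces no boundary terms. So a smoothly localized neighborhood of $\tau$ contributes $O(\lambda^{-\infty})$.

The path $\gamma^*$ arises from exactly two points: the interior point $\tau^*=(s_1,\dots,s_{N-2})$ of $T_1$, and $(0,\tau^*)\in T_0$. Cover the compact sets $\{\Theta_j=\xi\}$ by small neighborhoods of these two points and by finitely many of the neighborhoods above. If $\operatorname{supp}\chi$ is small, they cover the supports of the $P_j$. After a partition of unity, only the two exceptional points remain.

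*The point $\tau^*$.* By (5.7) this is a critical point of $\Theta_1$. The position $\gamma(\tau_l)$ does not depend on earlier switching times. Its derivative with respect to a later time $\tau_k$ is a multiple of $w_k(\tau_k,\gamma(\tau_k))$, which vanishes at $\tau^*$. The Hessian is therefore diagonal, with entries $J_lD_{l+1}w_l$. These are nonzero by (5.4). The coefficient (5.6) is also nonzero, because $\sigma_{l+1}\ne\sigma_l$. Stationary phase in $N-2$ variables gives a contribution of exact order $\lambda^{N-2}\lambda^{-(N-2)/2}=\lambda^{N/2-1}$.

*The point $(0,\tau^*)$.* Here $\partial_{\tau_0}\Theta_0=J_0v_1\ne0$. Repeated integration by parts in $\tau_0$ leaves only boundary terms at $\tau_0=0$, which have phase $\Theta_1$. Their amplitudes are $O(\lambda^{N-3})$, since (5.6) contains the factor $w_1(0,\cdot)=0$. By stationary phase they contribute $O(\lambda^{N/2-2})$. ∎

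We need matching upper bounds. Write $f\prec\lambda^\ell$ if $f$ is supported in $\Omega$ and

$$\sup|\partial^kf|=O(\lambda^{\ell+\epsilon})\qquad\text{for all }k\ge0\text{ and }\epsilon>0.$$

Solving a transport equation with operator $D_n$ preserves such bounds on the source and the initial data. The next lemma uses a regularized division, as in the theory of velocity averaging [8].

**Lemma 5.5.** *Let $0\le j<n<N$. Suppose that $z\prec\lambda^\ell$ and $D_jz\prec\lambda^{\ell+1/2}$. Then the solution of $D_n\psi=w_n\partial_xz$, $\psi(0,\cdot)=0$, satisfies $\psi\prec\lambda^{\ell+1/2}$.*

*Proof.* We use the identity $(v_n-v_j)\partial_xz=D_nz-D_jz$. If $j=0$, put $E=w_n/v_n$. Then $D_n(\psi-Ez)=-(D_nE)z-ED_0z$, and the claim follows.

If $j\ge1$, put $E=s^{2^n-2^j}\beta_n$ and $H=(\beta_{jn}+i\lambda^{-1/2})^{-1}$. Since $w_n\beta_{jn}=E(v_n-v_j)$, we obtain

$$D_n(\psi-HEz)=-D_n(HE)\,z-HE\,D_jz+i\lambda^{1/2}Hw_n\,\partial z.$$

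We have $|H|\le\lambda^{1/2}$, $|\partial^kH|\le C_k|H|$ and $D_nH=-H^2D_n\beta_{jn}$. Hence the right side and all its $\partial$-derivatives are $O(\lambda^{\ell+1/2+\epsilon}|H|)$. By (5.4), $\int|H|\,ds=O(\log\lambda)$ along each trajectory of $v_n$ in $\Omega$. Differentiating Duhamel's formula gives $\psi-HEz\prec\lambda^{\ell+1/2}$. The term $HEz$ satisfies the same bound. ∎

**Lemma 5.6.** *We have $z_1\prec1$, and $z_n\prec\lambda^{n/2-1}$ for $2\le n\le N$.*

*Proof.* The bound on $z_1$ is clear, and $D_0z_1=0$. Put $E=w_1/v_1$ and $\tilde z=z_2+Ez_1$. Then $D_1\tilde z=(D_1E)z_1\prec1$, so $\tilde z\prec1$ and $z_2\prec1$.

Apply Lemma 5.5 with $n=2$ twice: to $\tilde z$ with $j=1$, and to $Ez_1$ with $j=0$. This gives $z_3\prec\lambda^{1/2}$.

For $n\ge3$, the induction hypothesis gives $z_n\prec\lambda^{n/2-1}$ and $D_{n-1}z_n=-w_{n-1}\partial_xz_{n-1}\prec\lambda^{(n-1)/2}$. Lemma 5.5 with $j=n-1$ then gives the bound for $z_{n+1}$. ∎

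### 5.4. Loss of positivity

We say that the iteration *breaks down at step $N$* if $u_n>0$ for $n<N$ and $\min u_N<0$. Let $\mathcal B$ be the set of positive smooth targets for which it breaks down at some step.

**Theorem 5.7.** *Let $d=1$, $a\equiv1$ and $\alpha>0$, and start from the resting guess.*

1. *The set $\mathcal B$ is open and dense among positive targets in $C^\infty(\mathbb T)$.*
2. *For each $k\ge0$, every $C^k$ neighborhood of every positive smooth target contains a smooth target for which breakdown occurs by step $2k+3$.*
3. *For a dense $G_\delta$ set of smooth targets, the continued iteration (5.2) satisfies $\inf_n\min u_n=-\infty$.*

*Proof.* By density we may assume (5.3). Put $N=2k+3$ and fix $L>0$. Choose $\omega\in\mathbb C$ with $|\omega|=L\lambda^{1-N/2}$ such that $\omega\,\partial^2z_N(\bar s,\bar x)$ is real and negative. Let

$$Z_n=\operatorname{Re}(\omega z_n),\qquad\tilde G=G+\lambda^{-2}Z_1.$$

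The corresponding target satisfies $\|\tilde b-b\|_{C^k}=O(\lambda^{k+1-N/2})=O(\lambda^{-1/2})$. By Lemma 5.6,

$$Z_1\prec\lambda^{1-N/2},\qquad Z_n\prec\lambda^{(n-N)/2}\quad(2\le n\le N).$$

Write the iterates for $\tilde G$ as $\tilde\varphi_n=\varphi_n+\lambda^{-2}\zeta_n$, with $\zeta_n=Z_n+\eta_n$. Subtracting (5.1) and (5.5), we find that $\eta_1=0$, that $\eta_{n+1}(0,\cdot)=0$, and that

$$\big(D_n+(\partial\zeta_n)\partial\big)\eta_{n+1}=-w_n\partial_x\eta_n+\partial\zeta_n\big(\tfrac12\partial\zeta_n-\partial Z_{n+1}\big). \tag{5.8}$$

Suppose that $\zeta_n\prec\lambda^{-1/2}$. In the variable $\lambda x$, the velocity on the left of (5.8) is $\lambda v_n+\partial\zeta_n$, and all its spatial derivatives of positive order are bounded. Moreover, $\Omega$ remains forward invariant for large $\lambda$. Solving (5.8) therefore preserves the bounds $\prec$.

We claim that

$$\eta_2\prec\lambda^{2-N},\qquad\eta_n\prec\lambda^{n-N-1/2}\quad(3\le n\le N). \tag{5.9}$$

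These bounds imply $\zeta_n\prec\lambda^{(n-N)/2}$ for $n\ge2$. So the hypothesis on $\zeta_n$ holds at each step $n<N$ of the following induction.

For $n=1$, the right side of (5.8) is $\prec\lambda^{2-N}$. Thus both $\eta_2$ and $D_1\eta_2$ are $\prec\lambda^{2-N}$.

For $n=2$, let $\psi$ solve $D_2\psi=-w_2\partial_x\eta_2$ with zero initial value. Lemma 5.5 gives $\psi\prec\lambda^{5/2-N}$. Also

$$\big(D_2+(\partial\zeta_2)\partial\big)(\eta_3-\psi)=\partial\zeta_2\big(\tfrac12\partial\zeta_2-\partial Z_3-\partial\psi\big)\prec\lambda^{5/2-N},$$

which bounds $\eta_3$.

For $n\ge3$, both terms on the right of (5.8) are $\prec\lambda^{n-N+1/2}$. This proves (5.9).

In particular $\eta_N\prec\lambda^{-1/2}$. By Lemma 5.4 and (5.2),

$$\tilde u_N(1-\bar s,\bar x)\longrightarrow u_N(1-\bar s,\bar x)-(1-\bar s)c_*L\qquad(\lambda\to\infty).$$

Since $L$ is arbitrary, the targets with $\min u_{2k+3}<-K$ are $C^k$-dense for every $K$. Each $u_n$ depends continuously on $b$ in $C^\infty$. Hence the set where $\inf_n\min u_n<-K$ is open and dense, and Baire's theorem gives part 3.

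For parts 1 and 2, take a target with $\min u_{2k+3}<0$, and let $n$ be the first index with $\min u_n\le0$. If this minimum is negative, we have breakdown. If it is zero, then $(1-s)\partial_x^2\varphi_n(s,x)=-1$ at some point with $s<1$. Replace $G$ by $\mu G$, with $\mu>1$ close to 1. The iterates become $\mu\varphi_j(\mu\,\cdot,\cdot)$, and the earlier densities stay positive. The $n$th density takes the value

$$1-\frac{\mu-s}{1-s}<0.$$

This proves part 2 and the density of $\mathcal B$. Openness follows from continuous dependence. ∎

Targets that depend only on $x_1$ produce the same iterates in any dimension. By Lemma 3.2, breakdown is an open condition on $(a,b)$. Thus every $C^\infty$ neighborhood of $(1,1)$ in dimension $d$ contains a nonempty open set of data for which the iteration breaks down.

The recursion (5.1) is also policy iteration for the control problem with running cost $\frac12|\dot x|^2$ and terminal cost $G$; see [15] for the connection with Newton's method. The time $\bar s$ above can be taken arbitrarily small. The same Baire argument therefore shows that, for a dense $G_\delta$ set of smooth costs, the feedback laws $v_n$ are not uniformly Lipschitz on any interval $[0,T]$. So the obstacle noted in [17] is present even when every iterate is smooth.

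## 6. Consequences for mesh independence

Let $n_h(\tau)$ be the first index $n$ such that $u_0^h,\dots,u_n^h$ are positive and $\|F_h(X_n^h)\|_\infty\le\tau$. If there is no such index, put $n_h(\tau)=\infty$.

Let $R_k(h)$ be the radius of the largest $C^k$ ball of smooth positive data $(a,b)$, centered at $(1,1)$, on which the discrete iteration converges from the resting guess through positive densities.

**Corollary 6.1.** *Consider the iteration (3.1) with full steps and exact solves, and let $h_t/h$ be fixed.*

1. *Under the hypotheses of Theorem 4.1, there is $C$ such that*
$$\limsup_{h\to0}n_h(\tau)\le\log_2\log(1/\tau)+C\qquad\text{for all }0<\tau\le1/e.$$
2. *Let $d=1$, $a\equiv1$ and $b\in\mathcal B$, and start from the resting guess. On all sufficiently fine grids, the first nonpositive density occurs at the same step and has a negative entry. There is $\tau>0$ such that $n_h(\tau)=\infty$ on all these grids.*
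3. *In every dimension and for every $k$, we have $R_k(h)>0$ for each $h$, but $R_k(h)\to0$ as $h\to0$.*

*Proof.* For part 1, Theorem 4.1 gives $\|F(X_n)\|_\infty\le\tau/2$ for some $n\le\log_2\log(1/\tau)+C$. Apply Proposition 3.3 to these $n$ steps.

For part 2, let $N$ be the breakdown step. Proposition 3.3 transfers the signs of $\min u_0,\dots,\min u_N$ to fine grids. None of $F(X_0),\dots,F(X_{N-1})$ vanishes, since otherwise the iteration would stop at a positive density. Take $\tau$ smaller than each of their maximum norms.

For part 3, the matrix (3.1) is nonsingular at the solution $(u,m,\phi)=(1,0,0)$ for the data $(1,1)$. The implicit function theorem and the local convergence of Newton's method give $R_k(h)>0$. Every $C^k$ ball around $(1,1)$ contains data for which the continuous iteration breaks down. Proposition 3.3 then gives $R_k(h)\to0$. ∎

These results do not conflict with the experiments in [3], which use a fixed tolerance of $10^{-4}$. By (4.3), data sufficiently close to $(1,1)$ in $C^k$, with $k>q$, allow at least $k-q$ steps with quadratically decreasing increments. By Theorem 5.7, no such closeness guarantees $2k+3$ steps with positive densities. A moderate tolerance can therefore be met well before breakdown.

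## 7. Conclusions

With the kinetic energy as regularizer, the Gauss–Newton method of [3] is Newton's method after one full step. It converges locally quadratically on each grid at positive KKT points where the forward matrix is nonsingular. Its domain of convergence through positive densities is nevertheless not mesh independent in any $C^k$ norm. Under the growth condition (4.1) and a small initial residual, the iteration count is asymptotically mesh independent.

Several questions remain. Our example loses half a derivative per step, while the upper bound allows a whole one, so we do not claim that (4.1) is necessary. Genericity of breakdown is proved only in one dimension with a uniform initial density. The proof gives no estimate of how fine the grid must be, and we report no numerical experiments. Finally, we do not know whether a line search or inexact linear solves restore a mesh-independent domain of convergence.
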